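# A Complete Comparison of Identification Criteria in Uniform Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner receives a description of a class of recursive functions and has to identify the members of that class. Zilles compared the usual identification criteria pair by pair, for descriptions of finite classes and for three kinds of hypothesis spaces. We determine exactly under which *combinations* of criteria and hypothesis spaces a set of descriptions can be learnable. This is done for every bound on the size of the described classes, for finite classes, and for arbitrary classes. The answer is a short list of rules, five of which have two premises and are invisible in pairwise comparisons. It follows that the least class size needed for a separation by finite classes is always $1$, $2$ or, against $m$ mind changes, $m+2$. Finally, for a wide range of further criteria, every classical separation is shown to be witnessed by classes of just one function.

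# 1 Introduction

In Gold's model of learning [Go67], a strategy reads longer and longer initial segments of a recursive function and must converge to a program for it. Further demands on the hypotheses, or weaker notions of convergence, give a hierarchy of inference criteria. Uniform learning asks for one strategy that handles many classes of functions, each given by a description. The description is a program for a numbering, and the class to be learned, its *recursive core*, consists of the total functions in this numbering. Hypotheses may refer to the described numbering, to a fixed acceptable numbering, or to a numbering chosen freely for each description.

The main result of Zilles [Zi01a, Summaries 1 and 2], see also [Zi01b], gives all inclusions between the standard criteria within each of these three models, for finite cores. It leaves open how small the cores in a separation can be. Zilles suggests that, with prescribed hypothesis spaces, singletons suffice to separate the demands on intermediate hypotheses. She asks whether two functions can replace three in one of her separations, and uses up to $2^{m+1}$ functions against $m$ mind changes.

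This paper solves a more general problem. Call the set of all pairs (criterion, model) under which a description set is learnable its *spectrum*. Theorem 1 characterizes the possible spectra for every bound on the cores. It therefore decides every inclusion between intersections and unions of uniform learning classes, also across the models. Some of the resulting laws do not follow from the pairwise hierarchies. For example, suppose a description set is learnable in the limit in the described numberings, and learnable with class-preserving hypotheses in an acceptable numbering. Then it is *consistently* learnable in the described numberings, although neither assumption alone implies this. The questions on core sizes are answered, with optimal values, in Corollary 1.

The comparison of uniform learning classes was continued in [Zi02], [Zi04] and [Zi05]. In particular, [Zi02] gives separating sets that can be added to any set learnable under the stricter criterion without losing learnability under the more liberal one. To our knowledge this work concerns pairs of criteria. Individual separations by small cores may occur in these papers, whose full texts we have not been able to compare, and we claim no priority for any single pairwise separation. Our constructions use the diagonalization pattern of [Zi01a], and more specific debts are noted where they arise.

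Sections 2 and 3 contain the definitions, the main theorem and the positive results. Sections 4 and 5 prove the matching separations. Section 6 treats arbitrary criteria of low arithmetical complexity. It is related in spirit to the work of Case and Kötzing [CK10], who show that self-learning classes witness separations of non-uniform criteria in general.

# 2 Preliminaries

## 2.1 Notation

For recursion theory we refer to [Ro87]. $\mathcal P$ and $\mathcal R$ are the sets of partial-recursive and total recursive functions, and a superscript gives the number of arguments. A numbering is a function $\psi\in\mathcal P^2$, and $\psi_i=\lambda x.\psi(i,x)$. We fix an acceptable numbering $\tau$ of $\mathcal P^1$ and an acceptable numbering $(\varphi^b)_{b\in\mathbb N}$ of $\mathcal P^2$. The core described by $b$ is
$$\mathcal R_b=\{\varphi^b_i\mid i\in\mathbb N\}\cap\mathcal R .$$

Strings are non-empty, are coded by numbers, and are regarded as finite functions. The symbols $\subseteq$ and $\subset$ compare graphs, the latter properly. We write $f{\restriction}x$ for the string $f(0)\dots f(x-1)$, and $f=^*g$ if $f$ and $g$ differ at only finitely many arguments. Two functions *contradict* each other if they have different defined values at some argument.

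## 2.2 Inductive Inference Criteria

**Definition 1** *Let $U\subseteq\mathcal R$, let $\psi$ be a numbering, and let $T\in\mathcal P$ be defined on all initial segments of members of $U$. Then $T$ identifies $U$ with respect to $\psi$ under the criterion*

- *BC, if for each $f\in U$ we have $\psi_{T(\sigma)}=f$ for almost all $\sigma\subset f$;*
- *$BC^*$, if the same holds with $=^*$ in place of $=$;*
- *EX, if on each $f\in U$ the hypotheses converge to a $\psi$-number of $f$.*

*The following criteria add to EX a demand for all $f\in U$ and $\sigma\subset f$:*

- *CONS: $\sigma\subseteq\psi_{T(\sigma)}$;*
- *CONF: $\psi_{T(\sigma)}$ does not contradict $\sigma$;*
- *TOTAL: $\psi_{T(\sigma)}\in\mathcal R$;*
- *CP: $\psi_{T(\sigma)}\in U$;*
- *CEX: $\psi_{T(\sigma)}$ equals or contradicts $f$.*

*Under $EX_m$ the strategy may begin with a run of signs "?". Afterwards it returns only numbers, changes its number at most $m$ times, and converges to a correct one.*

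We use three classical facts. First, $\mathcal R$ is $\mathrm{BC}^*$-identifiable with respect to $\tau$ (Harrington, see [CS83]). Second, $\mathcal R$ is not BC-identifiable [CS83]. Third, the eventually constant functions are TOTAL-identifiable with respect to $\tau$, by Gold's identification by enumeration [Go67].

# 3 Uniform Learning

## 3.1 Definitions

For $S\in\mathcal P^2$ put $S_b=\lambda\sigma.S(b,\sigma)$.

**Definition 2** *A type is a pair $I[x]$ of a criterion $I$ and a model $x\in\{\varphi,\tau,\circ\}$. A set $B\subseteq\mathbb N$ is suitable for $I[x]$ if there is an $S\in\mathcal P^2$ such that, for every $b\in B$, the strategy $S_b$ identifies $\mathcal R_b$ under $I$*

- *with respect to $\varphi^b$, if $x=\varphi$;*
- *with respect to $\tau$, if $x=\tau$;*
- *with respect to some numbering depending arbitrarily on $b$, if $x=\circ$.*

*The types $I[\circ]$ are called free. The spectrum $\operatorname{spec}(B)$ is the set of types for which $B$ is suitable.*

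**Definition 3** *The bounds are $1<2<\dots<*<\infty$. For an integer $k$, a set $B$ is $k$-bounded if $\operatorname{card}\mathcal R_b\le k$ for all $b\in B$. It is $*$-bounded if all these cores are finite. Every set is $\infty$-bounded.*

Empty cores impose no demand on a learner, so it is immaterial whether they are admitted. The classes $\mathrm{suit}_\varphi(J^*,I)$, $\mathrm{suit}_\tau(J^*,I)$ and $\mathrm{suit}(J^*,I)$ of [Zi01a] consist of the $*$-bounded sets suitable for $I[\varphi]$, $I[\tau]$ and $I[\circ]$, respectively.

**Definition 4** *A set of types is $k$-closed if it is closed under the following rules. Here $x$ ranges over $\{\varphi,\tau\}$, and a rule $\to d$ has no premise.*

- **(R1)** $I[\varphi]\to I[\tau]\to I[\circ]$ for every $I$.
- **(R2)** Within each of the three models:
  - $\mathrm{EX}_m\to\mathrm{EX}_{m+1}\to\mathrm{EX}\to\mathrm{BC}\to\mathrm{BC}^*$,
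  - $\mathrm{EX}_0\to\mathrm{CONS}\to\mathrm{CONF}\to\mathrm{EX}$,
  - $\mathrm{CP}\to\mathrm{TOTAL}\to\mathrm{CEX}\to\mathrm{EX}$, and $\mathrm{EX}_0\to\mathrm{CEX}$.
- **(R3)** $\mathrm{TOTAL}[x]\to\mathrm{CONS}[x]$; $\ \mathrm{TOTAL}[\varphi]\to\mathrm{CP}[\varphi]$; $\ \mathrm{EX}_0[\tau]\to\mathrm{TOTAL}[\tau]$; $\ \mathrm{EX}_0[\circ]\to\mathrm{CP}[\circ]$; $\ \to\mathrm{BC}^*[\tau]$.
- **(R4)** If $k\le *$: $\mathrm{EX}[\circ]\to\mathrm{CP}[\circ]$ and $\to\mathrm{BC}[\circ]$. If $k=1$: $\to\mathrm{EX}_0[\circ]$.
- **(R5)** If $k$ is an integer: $\mathrm{CP}[x]\to\mathrm{EX}_{k-1}[x]$.
- **(R6)** $\mathrm{CP}[x]\wedge\mathrm{EX}_0[\circ]\to\mathrm{EX}_0[x]$.
- **(R7)** $\mathrm{EX}_0[\varphi]\wedge\mathrm{CP}[\tau]\to\mathrm{CP}[\varphi]$.
- **(R8)** $\mathrm{EX}[\varphi]\wedge\mathrm{CP}[\tau]\to\mathrm{CONS}[\varphi]$ and $\mathrm{EX}[\varphi]\wedge\mathrm{EX}_0[\tau]\to\mathrm{CONS}[\varphi]$.

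Our main result says that these rules are valid and that there are no others.

**Theorem 1** *Let $k$ be any bound and $X$ any set of types. There is a $k$-bounded set $B$ with $\operatorname{spec}(B)=X$ if and only if $X$ is $k$-closed. In that case $B$ can be chosen recursive.*

## 3.2 Basic Results

The first lemma collects results of [Zi01a]. As most of them are stated there for finite cores, we recall the arguments needed for arbitrary cores.

**Lemma 1** *The spectrum of a $k$-bounded set is closed under (R1)–(R4).*

*Proof.* (R4) restates Theorems 15, 14 and 3 of [Zi01a]. (R1) holds because $\varphi^b$-numbers translate into $\tau$-numbers uniformly in $b$.

Let $\sigma\subset f\in\mathcal R_b$. A hypothesis consistent with $\sigma$ can be found by search in $\varphi^b$ or $\tau$. In the free model we provide one by interleaving the hypothesis space with the functions $\sigma0^\infty$. Substituting it for "?" proves $\mathrm{EX}_0\to\mathrm{CONS}$. Substituting it for inconsistent total hypotheses proves $\mathrm{TOTAL}[x]\to\mathrm{CONS}[x]$.

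Replacing "?" by a $\tau$-number of $0^\infty$ proves $\mathrm{EX}_0[\tau]\to\mathrm{TOTAL}[\tau]$. Replacing it by a new number, assigned to some member of $\mathcal R_b$, proves $\mathrm{EX}_0[\circ]\to\mathrm{CP}[\circ]$. This gives $\mathrm{EX}_0\to\mathrm{CEX}$ in these two models.

In the model $\varphi$ we use Nessel's argument from [Zi01a]. Replace the output "?" of $S_b$ on $\sigma$ by some $i$ for which a string $\rho$ with $\sigma\subseteq\rho\subseteq\varphi^b_i$ and $S_b(\rho)=i$ is found. Either $\rho\subset f$ and $i$ is correct, or $\varphi^b_i$ contradicts $f$.

The rule $\to\mathrm{BC}^*[\tau]$ is Harrington's theorem. The remaining rules hold by definition. □

**Lemma 2** *The spectrum of a $k$-bounded set is closed under (R5)–(R8).*

*Proof.* All procedures below are uniform in $b$, and $\sigma$ ranges over the initial segments of some $f\in\mathcal R_b$. If $T$ is a CP-learner in the model $\varphi$ or $\tau$, call $\sigma$ *good* if $T(\sigma)$ is consistent with $\sigma$. This can be decided, and almost all $\sigma$ are good.

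*ad (R5).* Begin with "?". At a good $\sigma$, adopt $T(\sigma)$ if the present output is "?" or is inconsistent with $\sigma$. In all other cases repeat the present output. The adopted hypotheses compute distinct members of $\mathcal R_b$, so there are at most $k$ of them. A wrong one is eventually refuted and replaced, so the last one is correct.

*ad (R6).* Let $Q$ be the free $\mathrm{EX}_0$-learner. Return "?" up to the first good $\sigma$ with $Q(\sigma)\ne{?}$, and $T(\sigma)$ from then on. Since $Q$ cannot change its mind, $f$ is the only member of $\mathcal R_b$ extending $\sigma$. Hence $T(\sigma)$ is correct.

*ad (R7).* Let $Q$ be the $\mathrm{EX}_0[\varphi]$-learner. Return $Q(\sigma)$ if this is a number. Otherwise run $Q$ on $g=\tau_{T(\sigma)}\in\mathcal R_b$ and return its first number, which is a $\varphi^b$-number of $g$.

*ad (R8).* Let $Q$ be the $\mathrm{EX}[\varphi]$-learner. The second premise yields a procedure which on each $\sigma$ either declines or supplies a program for some $g\in\mathcal R_b$ with $\sigma\subset g$, and which supplies a program for $f$ on almost all $\sigma$. Indeed, use the CP-learner at good segments, or the $\mathrm{EX}_0$-learner once it returns a number.

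On input $\sigma$ put $i=Q(\sigma)$. If some $g$ is supplied, search in parallel for

1. a verification of $\sigma\subseteq\varphi^b_i$,
2. a string $\rho$ with $\sigma\subseteq\rho\subset g$ and $Q(\rho)\ne i$.

One search succeeds, because $Q$ identifies $g$. If the first search succeeds first, return $i$. Otherwise, and also if nothing is supplied, search for some $j$ with $\sigma\subseteq\varphi^b_j$ and return it.

All outputs are consistent. For long $\sigma$ we have $g=f$ and $Q$ has converged. Then the second search cannot succeed, so the output is the final hypothesis of $Q$. □

This proves the "only if" part of Theorem 1. For the converse we need a standard form of the recursion theorem.

**Lemma 3** *If numberings $\eta^{b,t}$ are given effectively in $b$ and $t$, then there is a strictly increasing $r\in\mathcal R$ with $\varphi^{r(t)}=\eta^{r(t),t}$ for all $t$.*

*Proof.* Let $\theta$ be an acceptable numbering of $\mathcal P^3$. By padding there is a recursive $p$, strictly increasing in $t$, with $\varphi^{p(e,t)}_i(y)=\theta_e(t,i,y)$. The recursion theorem gives an $e$ with $\theta_e(t,i,y)=\eta^{p(e,t),t}_i(y)$. Put $r(t)=p(e,t)$. □

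# 4 Separation of Inference Criteria: Special Hypothesis Spaces

A *$k$-witness for $c_1,\dots,c_n$ against $d$* is a recursive $k$-bounded set suitable for all of $c_1,\dots,c_n$ but not for $d$.

Fix an effective list $S^0,S^1,\dots$ of all uniform learners, partial ones included. Each construction below receives $b$, $s$ and possibly a parameter $m$. It enumerates a numbering $\eta$ on whose core $M=S^s_b$ fails under $d$. Lemma 3 gives $\varphi^b=\eta$ for $b=r(\langle m,s\rangle)$, and the witness is
$$\{r(\langle m,s\rangle)\mid s\in\mathbb N\}.$$
This set is recursive, and so is the union over all $m$. A learner can recover $m$ and $s$ from $b$ and simulate the construction. It therefore suffices to describe $\eta$, the successful learners, and the failure of $M$.

To *grow $\eta_i$ along $g$ until $E$* means to alternate between two actions: copy the value of $g$ at the least argument where $\eta_i$ is still undefined, and perform one step of a dovetailed search for the event $E$. If $E$ never occurs, then $\eta_i=g$. Otherwise only finitely many values are added. An equation or inequation in an event asserts that both sides are defined and are numbers. Values never assigned remain undefined.

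## 4.1 Descriptions of One Fixed Function

As in Theorem 6 of [Zi01a], we use descriptions of the core $\{0^\infty\}$. Any set of such descriptions is suitable for all types in the models $\tau$ and $\circ$, by a constant learner.

**Theorem 2** *There are witnesses, all of whose cores equal $\{0^\infty\}$,*

1. *against $\mathrm{BC}^*[\varphi]$;*
2. *for $\mathrm{BC}^*[\varphi]$ against $\mathrm{BC}[\varphi]$;*
3. *for $\mathrm{BC}[\varphi]$ against $\mathrm{EX}[\varphi]$;*
4. *for $\mathrm{EX}_{m+1}[\varphi]$, $\mathrm{CEX}[\varphi]$ against $\mathrm{EX}_m[\varphi]$;*
5. *for $\mathrm{EX}_1[\varphi]$ against $\mathrm{CEX}[\varphi]$.*

*Proof. ad 1.* In stage $t=0,1,\dots$ set $\eta_0(t)=0$ and grow $\eta_{t+1}$ along $0^\infty$ until $M(0^n)\ne0$ for some $n>t$. If all stages end, then $\eta_0=0^\infty$, all other $\eta_i$ are finite, and $M$ infinitely often returns a number other than $0$. If stage $t$ does not end, then $\eta_{t+1}=0^\infty$, $\eta_0$ is finite, and $M$ eventually returns no number other than $0$. In both cases $M$ fails.

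*ad 2.* Change only the treatment of $\eta_0$. Let $y$ be its least undefined argument at the start of a stage. During the stage grow $\eta_0$ along $0^\infty$ on the arguments other than $y$, and set $\eta_0(y)=0$ when the stage ends. Then $\eta_0$ is total exactly if all stages end, so $M$ fails under BC as before. Since always $\eta_0=^*0^\infty$, the constant learner $0$ succeeds under $\mathrm{BC}^*$.

*ad 3.* Let $h(n)=M(0^j)$ for the largest $j\le n$ such that $M(0^1),\dots,M(0^j)$ all return numbers within $n$ steps, and $h(n)=0$ if there is no such $j$. Set $\eta_i(y)=0$ if $h(n)\neq i$ for some $n>y$. Then $\eta_i$ is finite if $h$ converges to $i$, and $\eta_i=0^\infty$ otherwise. So $M$ fails under EX, whereas $0^n\mapsto n$ succeeds under BC.

*ad 4.* In stage $t=0,\dots,m$ grow $\eta_t$ along $0^\infty$ until $M(0^n)=t$ for some $n$. Then give $\eta_t$ the value $1$ at its least undefined argument. After stage $m$ set $\eta_{m+1}=0^\infty$.

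Our learner returns on $0^n$ the number of stages finished within $n$ steps. It succeeds under both $\mathrm{EX}_{m+1}$ and CEX. If some stage does not end, $M$ never returns the only correct number. Otherwise $M$ returns $m+1$ different wrong numbers, and so fails under $\mathrm{EX}_m$.

*ad 5.* Use the last construction and learner with $m=0$, but omit the value $1$. Now $M$ either never returns a correct number or returns a number of a proper subfunction of $0^\infty$. □

## 4.2 Demands on Intermediate Hypotheses

The next constructions follow a common scheme. Each stage starts with $\eta_0=\alpha$, a binary string of some length $n$. Initially $\alpha=0$, and a stage that ends extends $\alpha$ properly.

For $\beta\in\{\alpha,\alpha0,\alpha1\}$, to *grow a branch at $\beta$* means to pick an unused $\ell\ge2$ and grow $\eta_\ell$ along $\beta\ell^\infty$. To *complete a branch at $\beta$* means to do so forever, in which case the stage does not end. A construction is *guarded* if every stage begins by setting $\eta_0(n+1)=0$. This device comes from Theorem 10 of [Zi01a].

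Let $T(\sigma)=0$ if $\sigma$ is binary, and let $T(\sigma)$ be the last value of $\sigma$ otherwise.

**Fact 1** *With respect to $\eta$, the strategy $T$ identifies the core under $\mathrm{EX}_1$. It also does so*

- *under CEX, if the construction is guarded;*
- *under CONS, if all branches are at $\alpha$;*
- *under CONF, if $\eta_0(n)$ stays undefined in any stage that does not end.*

*Proof.* On $\eta_0$, if it is total, $T$ is constantly correct. A total branch $\beta\ell^\infty$ belongs to a stage that does not end. On it $T$ returns $0$ up to $\beta$ and $\ell$ afterwards. Moreover $\alpha\subseteq\eta_0$, and the branch has the value $\ell\ne0$ at $n+1$. □

**Theorem 3** *There are $1$-witnesses for $\mathrm{EX}_1[\varphi]$ together with*

1. *$\mathrm{CONS}[\varphi]$, against $\mathrm{CEX}[\tau]$;*
2. *$\mathrm{CEX}[\varphi]$, $\mathrm{CONS}[\varphi]$, against $\mathrm{TOTAL}[\tau]$;*
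3. *$\mathrm{CEX}[\varphi]$, $\mathrm{CONF}[\varphi]$, $\mathrm{TOTAL}[\tau]$, against $\mathrm{CONS}[\varphi]$;*
4. *$\mathrm{CEX}[\varphi]$, $\mathrm{TOTAL}[\tau]$, against $\mathrm{CONF}[\varphi]$;*
5. *$\mathrm{CEX}[\varphi]$, $\mathrm{CONF}[\varphi]$, against $\mathrm{CONS}[\tau]$;*
6. *$\mathrm{CEX}[\varphi]$, against $\mathrm{CONF}[\tau]$.*

*Proof.* Part 1 is essentially Theorem 12 of [Zi01a]. All constructions except the first are guarded. In each of them exactly one $\eta_i$ becomes total, and the positive claims in the model $\varphi$ follow from Fact 1.

*ad 1.* Grow a branch at $\alpha$ until a computed value shows $\tau_{M(\alpha)}\not\subseteq\alpha$. Then extend $\eta_0$ to a longer binary string contradicting $\tau_{M(\alpha)}$, and end the stage. If all stages end, $M$ is wrong infinitely often on $\eta_0$. Otherwise $M(\alpha)$ is not a number or computes a proper subfunction of the total branch.

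*ad 2.* Grow a branch at $\alpha$ until $\tau_{M(\alpha)}(n)$ is defined. Give $\eta_0(n)$ a different binary value and end the stage. Either $M$ is wrong infinitely often on the total function $\eta_0$, or it gives no total hypothesis on the segment $\alpha$ of the total branch.

*ad 3.* Grow a branch at $\alpha0$ until $M(\alpha0)\ne0$. Then set $\eta_0(n)=0$ and end the stage. If all stages end, $M$ does not converge to $0$, the only $\eta$-number of $\eta_0=0^\infty$. Otherwise $M(\alpha0)$ is not a number or is the inconsistent hypothesis $0$. The function in the core is eventually constant, which gives $\mathrm{TOTAL}[\tau]$.

*ad 4.* Proceed as in part 3, but if $M(\alpha0)=0$ is observed, set $\eta_0(n)=1$ and continue to grow the branch. Then $\eta_0$ contradicts $\alpha0$.

*ad 5 and 6.* Each stage starts with the following *test*. Grow a branch at $\alpha0$ until $M(\alpha)$ and $M(\alpha0)$ return numbers. Then grow a branch at $\alpha1$ until $M(\alpha1)$ returns a number. If either wait is infinite, $M$ fails on the total branch. If $M(\alpha a)\ne M(\alpha)$ for some $a\in\{0,1\}$, set $\eta_0(n)=a$ and end the stage. Otherwise the test yields
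$$e=M(\alpha)=M(\alpha0)=M(\alpha1).$$

For part 5, now grow a branch at $\alpha0$ until $\tau_e(n)=0$, and then complete a branch at $\alpha1$. Whichever branch is total, $e$ is inconsistent with its first $n+1$ values.

For part 6, grow $\eta_0$ along $\alpha0^\infty$ until one of the following is observed.

*Case (i).* $M(\alpha0^j)\ne e$ for some $j$. Fill $\eta_0$ with zeros to a string extending both $\alpha0^j$ and $\alpha00$, and end the stage.

*Case (ii).* $\tau_e(n)=0$. Complete a branch at $\alpha1$. Then $\tau_{M(\alpha1)}$ contradicts $\alpha1$.

If neither is observed, then $\eta_0=\alpha0^\infty$, and on it $M$ can converge only to the wrong number $e$.

In both parts every finished stage forces a mind change on $\eta_0$. So $M$ also fails if all stages end. □

## 4.3 Bounds on Mind Changes

Our second scheme starts with $g_0=0^\infty$ as the *current* function and with $x_0=0$. Round $t=1,\dots,m+1$ may choose some $x_t>x_{t-1}$ and *create*
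$$g_t=(g{\restriction}x_t)\,t\,0^\infty$$
from the current function $g$. From the creation of $g_i$ onwards, $\eta_i$ is grown along $g_i$ in the background, until $g_i$ is *discarded*.

To discard $g_i$, make $\eta_i$ the string consisting of an initial segment of $g_i$ followed by the value $m+2$. This segment is to contain all values assigned so far and to be longer than every $x_t$ chosen so far. A discarded function never becomes current. The core consists of the functions created and not discarded.

**Fact 2** *With respect to $\eta$, the strategy $\sigma\mapsto\max\sigma$ identifies the core under $\mathrm{EX}_{m+1}$, CONS and CEX. If nothing is discarded, it also does so under CP. The resulting description sets are suitable for $\mathrm{TOTAL}[\tau]$.*

*Proof.* On a member $g_j$ of the core the hypotheses increase to $j\le m+1$. Let $\sigma\subset g_j$ and $\max\sigma=i<j$. Then $\sigma\subseteq g_i{\restriction}x_t$ for some $g_t$ created from $g_i$, so $\sigma\subseteq\eta_i$. Moreover $\eta_i$ is total or takes the value $m+2$, which $g_j$ does not. Finally, all $g_j$ are eventually constant. □

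**Theorem 4** *For every $m$ there is*

1. *a $1$-witness for $\mathrm{EX}_{m+1}[\varphi]$, $\mathrm{CONS}[\varphi]$, $\mathrm{CEX}[\varphi]$, $\mathrm{TOTAL}[\tau]$ against $\mathrm{EX}_m[\tau]$;*
2. *an $(m+2)$-witness for $\mathrm{CP}[\varphi]$, $\mathrm{EX}_1[\circ]$ against $\mathrm{EX}_m[\tau]$;*
3. *an $(m+2)$-witness for $\mathrm{CP}[\varphi]$, $\mathrm{EX}_1[\tau]$ against $\mathrm{EX}_m[\varphi]$.*

*Proof. ad 1.* In round $t$ wait for $\sigma\subset g_{t-1}$ and $x>x_{t-1}$ with
$$x\ge|\sigma|\quad\text{and}\quad g_{t-1}{\restriction}(x+1)\subseteq\tau_{M(\sigma)} .$$
Put $e_t=M(\sigma)$ and $x_t=x$, create $g_t$, make it current, and discard $g_{t-1}$.

If round $t$ does not end, $M$ returns no correct number on $g_{t-1}$. If all rounds end, $M$ returns $e_1,\dots,e_{m+1}$ on $g_{m+1}$. The first difference between $\tau_{e_t}$ and $g_{m+1}$ is at $x_t$, so these are $m+1$ different wrong numbers.

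*ad 2.* Use the same construction without discarding. It remains to give an $\mathrm{EX}_1[\circ]$-learner. On input $\sigma$ with $\max\sigma=j$, return $j+1$ if $x_{j+1}$ is chosen within $|\sigma|$ steps of the construction and $|\sigma|>x_{j+1}$. Return $0$ otherwise.

Let $g_l$ be the last function created. If $\sigma\subset g_j$ and $\max\sigma=i<j$, then $|\sigma|\le x_{i+1}$. Hence the learner is constantly $0$ on $g_l$, and on $g_j$ with $j<l$ it changes once, from $0$ to $j+1$. It succeeds with respect to the numbering given by $\psi_0=g_l$ and $\psi_{j+1}=\eta_j$.

*ad 3.* In round $t$ wait for $\sigma\subset g_{t-1}$ with $M(\sigma)=t-1$. Choose $x_t$ larger than $|\sigma|$, $x_{t-1}$ and the number of steps performed so far. In the same step create $g_t$ and make it current. Discard nothing.

If round $t$ does not end, $M$ never returns the only $\eta$-number of $g_{t-1}$ on this function. If all rounds end, $M$ returns the wrong numbers $0,\dots,m$ on $g_{m+1}$.

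The learner of part 2 still works. Now $g_l(y)$ is the value at $y$ of the function that is current after $y$ steps, since all later $x_t$ exceed $y$. So $\psi$ is computable uniformly in $b$, and its numbers translate into $\tau$-numbers. □

## 4.4 Class-Preserving and Behaviourally Correct Learning

The first two parts below are essentially Theorems 13 and 7 of [Zi01a]. We include the constructions because we need recursive witnesses.

**Theorem 5** *There are $1$-witnesses*

1. *for $\mathrm{EX}_0[\varphi]$ against $\mathrm{CP}[\tau]$;*
2. *for $\mathrm{BC}^*[\varphi]$ against $\mathrm{BC}[\tau]$;*
3. *for $\mathrm{BC}[\varphi]$ against $\mathrm{EX}[\tau]$.*

*Proof. ad 1.* Grow $\eta_0$ along $0^\infty$ until $\tau_{M(0)}(1)=0$, and then set $\eta_1=01^\infty$. The core consists of one function $f$, and $M(0)$ is not a $\tau$-number of it. Our learner waits for $f(1)$ and returns this value.

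*ad 2.* Stage $t\ge1$ starts with $\eta_0=\alpha$, a string containing $t-1$ ones. Initially $\alpha=0$. Grow $\eta_t$ along $\alpha0^\infty$ until $\tau_{M(\sigma)}(|\sigma|)=0$ for some $\sigma=\alpha0^j$. Then extend $\eta_0$ to $\sigma1$. Leave the least undefined argument of $\eta_t$ undefined forever, and let $\eta_t$ copy $\eta_0$ on all larger arguments.

If all stages end, only $\eta_0$ is total, $\eta_t=^*\eta_0$ for all $t$, and $M$ is wrong infinitely often on $\eta_0$. If stage $t$ does not end, only $\eta_t=\alpha0^\infty$ is total, and from $\alpha$ onwards $M$ is never correct on it. In both cases the learner returning one plus the number of ones succeeds under $\mathrm{BC}^*$.

*ad 3.* A stage starts with a string $\alpha$, initially $0$, such that $\eta_j=\alpha$ for all $j$ occurring in $\alpha$. Choose distinct $\ell_0,\ell_1$ larger than all numbers used so far, and put $f_a=\alpha\ell_a0^\infty$. Let $E_a$ be the event that $M(\beta)\ne M(\alpha)$ for some $\beta$ with $\alpha\subset\beta\subset f_a$.

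Grow $\eta_{\ell_0}$ along $f_0$ until $E_0$ occurs or $\tau_{M(\alpha)}(|\alpha|)=\ell_0$. In the latter case grow $\eta_{\ell_1}$ along $f_1$ until $E_1$ occurs. When $E_a$ is observed, choose a string $\alpha'\subset f_a$ extending both $\beta$ and the present $\eta_{\ell_a}$. Extend $\eta_j$ to $\alpha'$ for all $j$ occurring in $\alpha'$, and start the next stage with $\alpha'$.

If all stages end, the core consists of the union $f$ of the strings $\alpha$. Then $M$ diverges on $f$, and $\eta_j=f$ for every $j$ occurring in $f$. Otherwise the core is $\{f_a\}$ for one $a$, and $M$ can converge on $f_a$ only to $M(\alpha)$, which is wrong at $|\alpha|$. In both cases $\sigma\mapsto\max\sigma$ succeeds under BC. □

## 4.5 Summary

**Lemma 4** *Let $X$ be $k$-closed and let $d\notin X$ be a type in the model $\varphi$ or $\tau$. Then there is a $k$-witness for all types in $X$ against $d$.*

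*Proof.* In the table, the second column lists types that cannot belong to $X$, because $X$ is closed. By Lemmas 1 and 2, the witness in the third column is suitable for *all other* types. To check this, note that $1$-witnesses are suitable for all free types. Also, (R8) supplies $\mathrm{CONS}[\varphi]$ in Theorems 2.4 and 2.5, and (R5) supplies $\mathrm{EX}_{m+1}[\varphi]$ in Theorems 4.2 and 4.3. We write $\mathrm{EX}_{\le m}$ for $\mathrm{EX}_0,\dots,\mathrm{EX}_m$.

| $d$, and further assumption | Types excluded from $X$ | Theorem |
|---|---|---|
| $\mathrm{BC}^*[\varphi]$ | all in $\varphi$ | 2.1 |
| $\mathrm{BC}[\varphi]$ | all but $\mathrm{BC}^*$ in $\varphi$ | 2.2 |
| $\mathrm{EX}[\varphi]$ | all but BC, $\mathrm{BC}^*$ in $\varphi$ | 2.3 |
| $\mathrm{CEX}[\varphi]$ | CEX, TOTAL, CP, $\mathrm{EX}_0$ in $\varphi$ | 2.5 |
| $\mathrm{CONS}[\varphi]$; $\mathrm{EX}[\varphi]\in X$ | CONS, TOTAL in $\varphi$; CP, $\mathrm{EX}_0$ in $\varphi,\tau$, by (R8) | 3.3 |
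| $\mathrm{CONF}[\varphi]$; $\mathrm{EX}[\varphi]\in X$ | as in the previous row, and $\mathrm{CONF}[\varphi]$ | 3.4 |
| $\mathrm{EX}_m[\varphi]$; $\mathrm{CP}[\varphi]\notin X$ | $\mathrm{EX}_{\le m}$, TOTAL, CP in $\varphi$ | 2.4 |
| $\mathrm{EX}_m[\varphi]$; $\mathrm{CP}[\varphi]\in X$ | $\mathrm{EX}_{\le m}$ in $\varphi$; $\mathrm{EX}_0$ in $\tau,\circ$, by (R6) | 4.3 |
| $\mathrm{BC}[\tau]$ | all but $\mathrm{BC}^*$ in $\varphi,\tau$ | 5.2 |
| $\mathrm{EX}[\tau]$ | all but BC, $\mathrm{BC}^*$ in $\varphi,\tau$ | 5.3 |
| $\mathrm{CEX}[\tau]$ | CEX, TOTAL, CP, $\mathrm{EX}_0$ in $\varphi,\tau$ | 3.1 |
| $\mathrm{TOTAL}[\tau]$ | TOTAL, CP, $\mathrm{EX}_0$ in $\varphi,\tau$ | 3.2 |
| $\mathrm{CP}[\tau]$ | CP in $\varphi,\tau$; $\mathrm{TOTAL}[\varphi]$ | 5.1 |
| $\mathrm{CONS}[\tau]$ | CONS, TOTAL, CP, $\mathrm{EX}_0$ in $\varphi,\tau$ | 3.5 |
| $\mathrm{CONF}[\tau]$ | as in the previous row, and CONF in $\varphi,\tau$ | 3.6 |
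| $\mathrm{EX}_m[\tau]$; $\mathrm{CP}[\tau]\notin X$ | $\mathrm{EX}_{\le m}$, CP in $\varphi,\tau$; $\mathrm{TOTAL}[\varphi]$ | 4.1 |
| $\mathrm{EX}_m[\tau]$; $\mathrm{CP}[\tau]\in X$ | $\mathrm{EX}_{\le m}$ in $\varphi,\tau$; $\mathrm{EX}_0[\circ]$, by (R6) | 4.2 |

Where Theorem 4.2 or 4.3 is used, (R5) and $d\notin X$ imply $k\ge m+2$. So all these witnesses are $k$-bounded. Two cases remain.

*Case (i).* $d$ is $\mathrm{CONS}[\varphi]$ or $\mathrm{CONF}[\varphi]$, and $\mathrm{EX}[\varphi]\notin X$. Use the witness against $\mathrm{EX}[\varphi]$.

*Case (ii).* $d$ is one of the equivalent types $\mathrm{CP}[\varphi]$ and $\mathrm{TOTAL}[\varphi]$. If $\mathrm{EX}_0[\varphi]\notin X$, use Theorem 2.4 with $m=0$. This $1$-witness is not suitable for $d$, by (R5). Otherwise (R7) gives $\mathrm{CP}[\tau]\notin X$, and we use the witness against $\mathrm{CP}[\tau]$. □

# 5 Separation of Inference Criteria: General Hypothesis Spaces

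## 5.1 Finite Cores

In the free model a construction cannot evaluate the hypotheses of $M$. Instead it grows two functions at once. Part 1 below is essentially Theorem 8 of [Zi01a], and the other parts strengthen Theorems 9–11 and Corollary 2 of that paper.

**Theorem 6** *There are $2$-witnesses*

1. *for $\mathrm{BC}[\varphi]$ against $\mathrm{EX}[\circ]$;*
2. *for $\mathrm{EX}_1[\varphi]$, $\mathrm{CEX}[\varphi]$, $\mathrm{CONF}[\varphi]$ against $\mathrm{CONS}[\circ]$;*
3. *for $\mathrm{EX}_1[\varphi]$, $\mathrm{CEX}[\varphi]$ against $\mathrm{CONF}[\circ]$;*
4. *for $\mathrm{EX}_{m+1}[\varphi]$, $\mathrm{CONS}[\varphi]$, $\mathrm{CEX}[\varphi]$, $\mathrm{TOTAL}[\tau]$ against $\mathrm{EX}_m[\circ]$;*

*and there is an $(m+2)$-witness*

5. *for $\mathrm{CP}[\varphi]$ against $\mathrm{EX}_m[\circ]$.*

*Proof. ad 1.* In the construction for Theorem 5.3, grow $\eta_{\ell_0}$ and $\eta_{\ell_1}$ simultaneously until $E_0$ or $E_1$ occurs. If a stage does not end, the core is $\{f_0,f_1\}$, and $M$ cannot converge to different numbers on these two functions. The rest of the argument is unchanged.

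*ad 2 and 3.* Use the guarded scheme of Section 4.2 with the test from Theorem 3.5. Suppose the test yields $e$.

For part 2, complete one branch at $\alpha0$ and one at $\alpha1$. In no numbering is $e$ consistent with both strings.

For part 3, grow $\eta_0$ along $\alpha0^\infty$ and simultaneously a branch at $\alpha1$, until $M(\alpha0^j)\ne e$ for some $j$. Then end the stage as in Case (i) of Theorem 3.6. If this never happens, both functions are total. Should $M$ identify $\alpha0^\infty$ with respect to some $\psi$, then $\psi_e=\alpha0^\infty$. This function contradicts $\alpha1$, although $M(\alpha1)=e$.

The other outcomes are as in Theorem 3, and Fact 1 gives the positive claims.

*ad 4 and 5.* Use the scheme of Section 4.3. First wait for some $\sigma_0\subset g_0$ on which $M$ returns a number. If there is none, $M$ fails on $g_0$.

Round $t$ starts with the current function $g$ and a string $\sigma_{t-1}\subset g$. Choose $x_t$ larger than $x_{t-1}$ and $|\sigma_{t-1}|$, and create $g_t$. Wait for an initial segment $\sigma_t\supset\sigma_{t-1}$ of $g$ or $g_t$ with $M(\sigma_t)\ne M(\sigma_{t-1})$. One of the two functions that extends $\sigma_t$ becomes current. For part 4 discard the other one, and for part 5 keep it.

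If a round does not end, $M$ cannot converge to different numbers on $g$ and $g_t$, which both lie in the core. If all rounds end, $M$ changes its mind at least $m+1$ times on the last current function. Fact 2 gives the positive claims. □

## 5.2 Infinite Cores

**Theorem 7** *There are $\infty$-witnesses*

1. *for $\mathrm{BC}^*[\varphi]$ against $\mathrm{BC}[\circ]$;*
2. *for $\mathrm{EX}_1[\varphi]$, $\mathrm{CONS}[\varphi]$ against $\mathrm{CEX}[\circ]$;*
3. *for $\mathrm{EX}_1[\varphi]$, $\mathrm{CONS}[\varphi]$, $\mathrm{CEX}[\varphi]$ against $\mathrm{TOTAL}[\circ]$;*
4. *for $\mathrm{EX}_1[\varphi]$, $\mathrm{CONS}[\varphi]$, $\mathrm{CEX}[\varphi]$, $\mathrm{TOTAL}[\tau]$ against $\mathrm{CP}[\circ]$.*

*Proof.* Each witness consists of a single description of a numbering $\eta$. Every fixed hypothesis space translates into $\tau$, so it suffices to defeat all strategies with respect to $\tau$. For part 1 take $\eta=\tau$, whose core is $\mathcal R$.

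For parts 2, 3 and 4 use the constructions of Theorem 3.1, Theorem 3.2 and Theorem 4.1 with $m=0$, respectively. For each $p$ run the construction against $M=\tau_p$, with $p$ as the value at argument $0$. That is, start with $\alpha=p$ or with $g_0=p0^\infty$. Call the result $\eta^p$, and put $\eta_{\langle p,i\rangle}=\eta^p_i$. For each $p$ the core of $\eta$ contains exactly one function $f_p$ with $f_p(0)=p$.

Our learner reads $p$, replaces this first value by $0$, computes the hypothesis $i$ of the learner in Fact 1 or Fact 2, and returns $\langle p,i\rangle$. This gives the positive claims in the model $\varphi$. In part 4 all $f_p$ are eventually constant, which gives $\mathrm{TOTAL}[\tau]$.

In parts 2 and 3, $\tau_p$ fails on $f_p$ as before. In part 4 it either does not identify $f_p$, or returns on $f_p$ some $e$ with $\tau_e(0)=p$ and $\tau_e\ne f_p$. Such a function lies outside the core. □

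## 5.3 Summary

**Lemma 5** *Lemma 4 also holds for free types $d$.*

*Proof.* Since $d\notin X$, the rules give $k\ge2$, and $k=\infty$ if $d=\mathrm{BC}[\circ]$. If $k\le*$ and $d$ is one of $\mathrm{CP}[\circ]$, $\mathrm{TOTAL}[\circ]$, $\mathrm{CEX}[\circ]$, then $\mathrm{EX}[\circ]\notin X$ by (R4), and we replace $d$ by $\mathrm{EX}[\circ]$.

The following table is read as before. A criterion listed without a model is excluded in all three models. Rule (R4) supplies $\mathrm{CP}[\circ]$ in Theorems 6.2–6.4.

| $d$, and further assumption | Types excluded from $X$ | Theorem |
|---|---|---|
| $\mathrm{BC}[\circ]$; $k=\infty$ | all but $\mathrm{BC}^*$ | 7.1 |
| $\mathrm{EX}[\circ]$ | all but BC, $\mathrm{BC}^*$ | 6.1 |
| $\mathrm{CEX}[\circ]$; $k=\infty$ | CEX, TOTAL, CP, $\mathrm{EX}_0$ | 7.2 |
| $\mathrm{TOTAL}[\circ]$; $k=\infty$ | TOTAL, CP, $\mathrm{EX}_0$ | 7.3 |
| $\mathrm{CP}[\circ]$; $k=\infty$ | CP, $\mathrm{EX}_0$; $\mathrm{TOTAL}[\varphi]$ | 7.4 |
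| $\mathrm{CONS}[\circ]$ | CONS, $\mathrm{EX}_0$; TOTAL, CP in $\varphi,\tau$ | 6.2 |
| $\mathrm{CONF}[\circ]$ | as in the previous row, and CONF | 6.3 |
| $\mathrm{EX}_m[\circ]$; $\mathrm{CP}[\tau]\notin X$ | $\mathrm{EX}_{\le m}$; CP in $\varphi,\tau$; $\mathrm{TOTAL}[\varphi]$ | 6.4 |
| $\mathrm{EX}_m[\circ]$; $\mathrm{CP}[\tau]\in X$ | $\mathrm{EX}_{\le m}$ | 6.5 |

In the last row, (R5) shows both that $k\ge m+2$ and that the witness is suitable for $\mathrm{EX}_{m+1}[\varphi]$. □

*Proof of Theorem 1.* Necessity is given by Lemmas 1 and 2. Let $X$ be $k$-closed. For each $d\notin X$ take the witness $B_d$ of Lemma 4 or Lemma 5, and put $B=\bigcup_{d\notin X}B_d$. Then $B$ is $k$-bounded and $\operatorname{spec}(B)\subseteq X$.

A finite union of recursive sets suitable for a type is again suitable for it, since a learner can find a set containing $b$ and act accordingly. Infinitely many $B_d$ occur only if, for some model $y$, no type $\mathrm{EX}_m[y]$ belongs to $X$. It remains to show that $\bigcup_m B_{\mathrm{EX}_m[y]}$ is then recursive and suitable for all types in $X$.

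These witnesses all come from the same row of a table. Their union is recursive, and their learners are uniform in $m$. So the union is suitable for every type named in the respective theorem, except $\mathrm{EX}_{m+1}[\varphi]$. Together with the core bound, these types yield all members of $X$ without a mind change bound, as before. Members of $X$ with such a bound lie in models more liberal than $y$. For $y=\varphi$ they are supplied by the constant core or by $\mathrm{EX}_1[\tau]$. For $y=\tau$ they are supplied by (R4) for singletons or by $\mathrm{EX}_1[\circ]$. For $y=\circ$ there are none.

Hence $B$ is recursive and $\operatorname{spec}(B)=X$. □

**Corollary 1** *Suppose some $*$-bounded set is suitable for the type $c$ but not for the type $d$. The least $k$ for which such a set can be chosen $k$-bounded is*

1. *$m+2$, if $d=\mathrm{EX}_m[y]$ and either $c\in\{\mathrm{CP}[\varphi],\mathrm{TOTAL}[\varphi]\}$, or $c=\mathrm{CP}[\tau]$ and $y\ne\varphi$;*
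2. *$2$, in all other cases in which $d$ is free;*
3. *$1$, in all remaining cases.*

*Proof.* By Theorem 1 we seek the least $k$ such that $d$ is outside the $k$-closure of $\{c\}$. Put $Z=\{\mathrm{CP}[\varphi],\mathrm{TOTAL}[\varphi],\mathrm{CP}[\tau]\}$. Every rule with conclusion in $Z$ has a premise in $Z$. So for $c\notin Z$ the rules (R5) and (R6) never apply. The closures for $2\le k\le *$ then coincide, and $k=1$ adds just the free types.

Let $c\in Z$. Its closure contains all types without a mind change bound in the model of $c$ and in the more liberal models. In these models it contains $\mathrm{EX}_m$ for $k\le m+1$ by (R5), but not for $k\ge m+2$ by Theorem 6.5. Finally, Theorem 2.1 separates $\mathrm{CP}[\tau]$ from every type in the model $\varphi$ with $k=1$. □

This confirms the suggestion on singleton cores in Section 4.6 of [Zi01a]. It also lowers the bounds $3$ and $2^{m+1}$ in Section 5.5 of that paper to the optimal value $2$.

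# 6 Separation of Further Inference Criteria

The sufficiency of small cores in the model $\tau$ is not peculiar to the criteria of Definition 1. We close with a general explanation.

**Definition 5** *A condition of arity $h\ge1$ is a set $C\subseteq\mathcal P^1\times(\mathcal R^1)^h$. It is called $\Sigma_3$ or $\Pi_3$ if its index set*
$$\{(t,e_1,\dots,e_h)\mid(\tau_t,\tau_{e_1},\dots,\tau_{e_h})\in C\}$$
*is. A strategy $T$ meets $C$ on $U$ if $(T,f_1,\dots,f_h)\in C$ for all $f_1,\dots,f_h\in U$. A set $B$ is suitable for $C$ if, for some $S\in\mathcal P^2$, the strategy $S_b$ meets $C$ on $\mathcal R_b$ for every $b\in B$.*

**Theorem 8** *Let $C$ be a $\Sigma_3$ condition of any arity and $D$ a $\Pi_3$ condition of arity $h$. The following statements are equivalent.*

1. *Every $h$-bounded set suitable for $C$ is suitable for $D$.*
2. *Every set suitable for $C$ is suitable for $D$.*
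3. *There is a $\gamma\in\mathcal R$ such that, for all $t$ and all $U\subseteq\mathcal R$, if $\tau_t$ meets $C$ on $U$, then $\tau_{\gamma(t)}$ meets $D$ on $U$.*

*Proof.* Statement 3 implies 2 by the s-m-n theorem, and 2 implies 1. Assume 1.

Let $A(b,t,s)$ be the set of all $\bar e=(e_1,\dots,e_h)$ such that

- all $\tau_{e_j}$ are total,
- $\tau_t$ meets $C$ on $\{\tau_{e_1},\dots,\tau_{e_h}\}$,
- $(S^s_b,\tau_{e_1},\dots,\tau_{e_h})\notin D$.

This set is $\Sigma_3$ uniformly in $b,t,s$. Hence there are uniformly r.e. sets $V_w$ such that $\bar e\in A(b,t,s)$ if and only if $V_{\langle\bar e,u\rangle}$ is infinite for some $u$. Let $v(w,z)$ be the number of elements enumerated into $V_w$ within $z$ steps.

We select one tuple by the usual guessing method of priority arguments. For $w=\langle\bar e,u\rangle$, $n\in\mathbb N$ and $1\le j\le h$, set $\eta_{\langle w,n,j\rangle}(y)=\tau_{e_j}(y)$ if there is a $z$ with
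$$v(w,z)>y\qquad\text{and}\qquad\sum_{w'<w}v(w',z)=n .$$
All other values are undefined. This function is total exactly if $V_w$ is infinite and $\sum_{w'<w}\operatorname{card}V_{w'}=n$. In particular, $w$ must be least with $V_w$ infinite. So the core of $\eta$ is empty if $A(b,t,s)$ is empty, and otherwise equals $\{\tau_{e_1},\dots,\tau_{e_h}\}$ for some $\bar e\in A(b,t,s)$.

By Lemma 3 we obtain descriptions $b(t,s)=r(\langle t,s\rangle)$ of these numberings. They form an $h$-bounded set. It is suitable for $C$, because a learner can recover $t$ and apply $\tau_t$. By statement 1, some $S^s$ shows that it is suitable for $D$. Fix this $s$.

For every $t$ the set $A(b(t,s),t,s)$ is empty, since otherwise $S^s_{b(t,s)}$ would not meet $D$ on $\mathcal R_{b(t,s)}$. Thus $S^s_{b(t,s)}$ meets $D$ on every class on which $\tau_t$ meets $C$. Let $\gamma(t)$ be a $\tau$-number of this strategy, computed from $t$. □

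With respect to $\tau$, the criteria EX, $\mathrm{EX}_m$, CONS, CONF, TOTAL and CEX are conditions of arity $1$ that are both $\Sigma_3$ and $\Pi_3$. Indeed, convergence is $\Sigma_2$. All other demands are $\Pi_2$, including the demand that a hypothesis which is never changed be correct. This remains true if the final hypothesis may have a fixed finite number of anomalies [CS83]. It also remains true for finite teams of such learners [Sm82], coded as one strategy, since their success is a Boolean combination of these conditions.

**Corollary 2** *Let $C$ be a $\Sigma_3$ condition and $D$ a $\Pi_3$ condition of arity $1$, for example any two of the criteria just listed. If some class is learnable under $C$ but not under $D$, then some set of descriptions of singleton cores is suitable for $C$ but not for $D$.*

*Proof.* Statement 3 of Theorem 8 fails, and hence so does statement 1. Remove the descriptions of empty cores from the resulting set. □

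# References

[CK10] Case, J.; Kötzing, T. (2010); *Strongly Non-U-Shaped Learning Results by General Techniques*, In: Proceedings of COLT 2010.

[CS83] Case, J.; Smith, C. (1983); *Comparison of Identification Criteria for Machine Inductive Inference*, Theoretical Computer Science 25, 193–220.

[Go67] Gold, E.M. (1967); *Language Identification in the Limit*, Information and Control 10, 447–474.

[Ro87] Rogers, H. (1987); *Theory of Recursive Functions and Effective Computability*, MIT Press.

[Sm82] Smith, C. (1982); *The Power of Pluralism for Automatic Program Synthesis*, Journal of the ACM 29, 1144–1165.

[Zi01a] Zilles, S.; *Identification Criteria in Uniform Inductive Inference*, Fachbereich Informatik, Universität Kaiserslautern.

[Zi01b] Zilles, S. (2001); *On the Comparison of Inductive Inference Criteria for Uniform Learning of Finite Classes*, In: Proceedings of ALT 2001, Lecture Notes in Artificial Intelligence 2225.

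[Zi02] Zilles, S. (2002); *Merging Uniform Inductive Learners*, In: Proceedings of COLT 2002, Lecture Notes in Artificial Intelligence 2375.

[Zi04] Zilles, S. (2004); *Separation of Uniform Learning Classes*, Theoretical Computer Science 313, 229–265.

[Zi05] Zilles, S. (2005); *Increasing the Power of Uniform Inductive Learners*, Journal of Computer and System Sciences 70, 510–538.
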